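# Distributed sequential estimation under arbitrary adaptive designs: $p$ machines are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study $M$ independent sequential procedures that estimate the same $p$ regression coefficients. Each selects its covariates by an arbitrary, unknown adaptive rule, and stops when the smallest eigenvalue of its design matrix reaches a given level. We prove that some level guarantees a combined confidence set of prescribed size and coverage if and only if $M\ge p$. With $p$ machines, an explicit estimate is strongly consistent whenever the smallest eigenvalues diverge, so the logarithmic condition of Lai and Wei can be dropped. With fewer machines, no estimate has this property. With order $p$ machines, the information required is within a universal constant factor of that for a nonrandom design. As $M\to\infty$, the factor can be reduced to one.

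## 1 Introduction

Divide-and-conquer methods are usually adopted to save computation time, and their theory aims to show that the division does little statistical harm. Wang and Chang (2018) brought this approach to the fixed-size confidence problem of Chow and Robbins (1965). In their method, several machines recruit observations adaptively, each machine stops by its own rule, and the local least squares estimates are averaged. Their guarantees assume that the normalized design matrices converge to a common nonrandom limit. This leaves the question of what can be guaranteed when the selection rules are unrestricted.

For one machine there is a well-known obstacle. Let $V_n$ be the sum of the outer products of the first $n$ covariates. Lai and Wei (1982) proved that least squares is strongly consistent if
$$\lambda_{\min}(V_n)\to\infty\quad\text{and}\quad \log\lambda_{\max}(V_n)=o\{\lambda_{\min}(V_n)\},\tag{1}$$
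and showed that it can fail without the second condition. The guaranteed-accuracy procedure of Galtchouk and Konev (2001) also restricts the growth of $\lambda_{\max}$, and the confidence sets of Abbasi-Yadkori et al. (2011) contain a corresponding logarithm. Lower bounds of Khamaru et al. (2021) and Lattimore (2023) show that such logarithms are not peculiar to least squares. Chen et al. (2026) show that nontrivial scale-invariant self-normalized bounds exist, in general, only in dimension one.

The closest work on several independent sequences is that of Tu et al. (2022). They show that pooled least squares attains the rate for independent observations once the number of sequences is of order $p$. They assume identically distributed sequences, sub-Gaussian errors and a small-ball condition on the covariates. Shekhtman et al. (2025) treat other parametric models under conditions on the scores and information matrices.

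We show that independence between machines removes the obstacle by itself, with no condition on the law of the designs, and we find exactly how many machines this takes. Dividing an adaptive experiment among $p$ machines therefore gives a guarantee that no analysis can give for an undivided one when $p\ge2$. The combining rule matters: both averaging and pooling can fail for every fixed number of machines.

Section 2 introduces the combined estimate and establishes the threshold $M=p$. Section 3 shows that further machines recover the efficiency of a nonrandom design. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Distributed sequential estimation under adaptive designs

Machine $j=1,\dots,M$ observes
$$y_{ji}=x_{ji}^\top\beta_0+\epsilon_{ji},\qquad i=1,2,\dots,$$
where $\beta_0\in\mathbb R^p$ is unknown. We use the following conditions.

**(A1)** Each machine has a filtration $\{\mathcal F_{ji}\}$ such that $x_{ji}$ is $\mathcal F_{j,i-1}$-measurable, $\epsilon_{ji}$ is $\mathcal F_{ji}$-measurable, and
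$$E(\epsilon_{ji}\mid\mathcal F_{j,i-1})=0,\qquad E(\epsilon_{ji}^2\mid\mathcal F_{j,i-1})\le\sigma^2 .$$

**(A2)** The $\sigma$-fields $\mathcal F_{1\infty},\dots,\mathcal F_{M\infty}$ are independent.

The machines may follow different rules, and the covariates need not be bounded or have moments. Throughout, $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_p$ is the standard basis, and $\preceq$ is the positive semidefinite order.

### 2.1 Stopping rule for each machine

Let $V_{jn}=\sum_{i\le n}x_{ji}x_{ji}^\top$. For a level $h>0$, define
$$N_j=N_j(h)=\inf\{n:\lambda_{\min}(V_{jn})\ge h\},\tag{2}$$
which we assume to be finite almost surely. This is the classical fixed-size stopping rule when $\sigma$ is known. Let $a^2$ be the $1-\alpha$ quantile of $\chi_p^2$. For a confidence set of diameter $2d$, the equal allocation of Wang and Chang (2018) corresponds to $h=a^2\sigma^2/(Md^2)$.

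Write $V_j=V_{jN_j}$, and let $\hat\beta_j$ be the least squares estimate of machine $j$ at time $N_j$.

**Remark 1.** The usual combinations can be inconsistent as $h\to\infty$. In Example 1 of Lai and Wei (1982), $p=2$ and $\lambda_{\min}(V_n)\to\infty$, but the estimated slope converges to a wrong constant. If every machine runs that design, any weighted average of the $\hat\beta_j$ inherits the error. If only machine 1 runs it, and the others have nonrandom designs with $V_j=hI$, the error of pooled least squares is
$$\{V_1+(M-1)hI\}^{-1}V_1(\hat\beta_1-\beta_0)+O_P(h^{-1/2}).$$
The matrix in the first term has all eigenvalues at least $1/M$, so this error does not vanish either.

### 2.2 Combining $p$ sequential procedures

First let $M=p$. For scalar variables $z_1,\dots,z_p$, define
$$D=\text{coefficient of }z_1\cdots z_p\text{ in }\det\Big(\sum_i z_iV_i\Big),$$
$$B_j=\text{coefficient of }\prod_{i\ne j}z_i\text{ in }\operatorname{adj}\Big(\sum_{i\ne j}z_iV_i\Big),$$
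where adj denotes the adjugate. For $p=1$, take $B_1=1$. The number $D$ is the unnormalized mixed discriminant of the design matrices (see Bapat, 1989). Our estimate is
$$\hat\beta=\frac1D\sum_{j=1}^pB_jV_j\hat\beta_j .\tag{3}$$
If $M>p$, form $p$ fixed disjoint groups of $\lfloor M/p\rfloor$ machines, pool the stopped data within each group, and apply (3) to the groups.

Jacobi (1841) showed that least squares averages the exact fits through all sets of $p$ observations, with squared determinants as weights. Estimate (3) is the same average, restricted to sets with *one observation from each machine*. This restriction gives
$$\hat\beta-\beta_0=\sum_{j=1}^p\frac{B_jS_j}{\operatorname{tr}(B_jV_j)},\qquad S_j=\sum_{i\le N_j}x_{ji}\epsilon_{ji},\tag{4}$$
where $B_j$ depends only on the *other* machines. Given those machines, the $j$th term is a martingale divided by a scalar increasing process. It can be controlled as in a one-parameter regression, where no condition on $\lambda_{\max}$ is needed.

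**Theorem 1.** *Assume (A1), (A2) and $M\ge p$, and let $N_j$ be defined by (2).*

1. *For every $h>0$,*
$$E\|\hat\beta-\beta_0\|^2\le\frac{2p(2+\log p)\,\sigma^2}{\lfloor M/p\rfloor\,h}.$$
*In particular, the ball of radius $d$ about $\hat\beta$ has coverage at least $1-\alpha$ once the right side is at most $\alpha d^2$.*

2. *If $\lambda_{\min}(V_{jn})\to\infty$ almost surely for each $j$, then the estimates at the levels $h=2^k$ converge to $\beta_0$ almost surely as $k\to\infty$.*

(The proof is in Appendix B.) With $n$ observations per machine, one may use the highest level $2^k$ that all machines have reached. The resulting estimate is strongly consistent under the first half of (1) alone.

### 2.3 Fewer than $p$ procedures

The number of machines in Theorem 1 cannot be reduced, even if all the raw data are sent to the analyst.

**Theorem 2.** *Let $1\le M<p$.*

1. *For every $h>0$, $d>0$ and $\alpha<1/2$, there are deterministic adaptive selection rules, with $\|x_{ji}\|^2\le2$ and bounded $N_j(h)$, that have the following property. Suppose the errors are independent $N(0,\sigma^2)$, and $\sigma$ and the rules are known. Then no confidence set of diameter at most $2d$, based on the stopped data, has coverage at least $1-\alpha$ for every $\beta_0$.*

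2. *No sequence of estimates converges in probability to $\beta_0$ in every model satisfying (A1), (A2) and $\lambda_{\min}(V_{jn})\to\infty$ almost surely for each $j$. This remains true for identically distributed machines with independent normal errors, almost surely convergent covariates, and*
$$\log\lambda_{\max}(V_{jn})=O\{\lambda_{\min}(V_{jn})\}\quad\text{almost surely}.$$

(The proof is in Appendix C.) Thus, with $p-1$ machines, the $o(\cdot)$ in (1) cannot be relaxed even to $O(\cdot)$, whatever estimate is used. With one more machine, the whole restriction on $\lambda_{\max}$ disappears.

### 2.4 Computation

Each machine sends only $(V_j,\hat\beta_j)$, and does so once. For a nonempty $J\subseteq\{1,\dots,p\}$, let $V_J=\sum_{j\in J}V_j$, and let $\hat\beta_J$ be the pooled least squares estimate of the machines in $J$. Extracting coefficients by inclusion and exclusion gives
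$$\hat\beta=\frac{\sum_J(-1)^{p-|J|}\det(V_J)\,\hat\beta_J}{\sum_J(-1)^{p-|J|}\det(V_J)} .$$
This takes $O(2^pp^3)$ arithmetic operations, regardless of the sample sizes. When the $V_j$ are equal, $\hat\beta$ is the plain average of the local estimates.

## 3 Efficient estimation with more machines

We now ask how high the level $h$ must be. Even for nonrandom designs with $V_j=hI$ and independent $N(0,\sigma^2)$ errors, diameter $2d$ and coverage $1-\alpha$ require
$$Mh\ge a^2\sigma^2/d^2 .\tag{5}$$
Appendix D recalls the standard argument. For $\alpha\le1/2$, the quantile $a^2$ is of order $p+\log(1/\alpha)$. We show that arbitrary adaptive designs can meet this benchmark.

### 3.1 A confidence set of optimal order

We use a tournament, in the manner of Lugosi and Mendelson (2020). Form $K$ fixed disjoint groups of $\lfloor M/K\rfloor$ machines. Say that $b'$ *beats* $b$ if, in at least $K/2$ groups, the residual sum of squares at $b'$ is no larger than that at $b$. Define
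$$R=\{b\in\mathbb R^p:\ \|b'-b\|\le2d\text{ for every }b'\text{ that beats }b\}.$$
Of any two points, one beats the other. Hence $R$ has diameter at most $2d$.

**Theorem 3.** *Assume (A1) and (A2), let $N_j$ be defined by (2), and let $4p\le K\le M$. Then*
$$P(\beta_0\notin R)\le\left(\frac{1944\,\sigma^2}{\lfloor M/K\rfloor\,h\,d^2}\right)^{K/4}.$$
*In particular, if $M\ge K=4\lceil\max\{p,\log(1/\alpha)\}\rceil$, the coverage is at least $1-\alpha$ whenever*
$$Mh\ge C\sigma^2\{p+\log(1/\alpha)\}/d^2,$$
*where $C$ is a universal constant.*

(The proof is in Appendix D.) This matches (5) in every parameter, although the errors have only two moments. The proof uses Helly's theorem where one would normally need an assumption on the covariate distribution.

### 3.2 Asymptotic efficiency

To reach the exact constant in (5), we shorten the records of a small proportion of the machines before pooling. The cuts are made at stopping times, so they preserve the martingale structure. As in Borisov and Konev (1977), the last retained observation may have a fractional weight.

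For real $t\in[0,N_j]$, put
$$\omega_i(t)=\min\{1,(t-i+1)_+\},\qquad V_j(t)=\sum_i\omega_i(t)x_{ji}x_{ji}^\top .$$
Let $M\ge3$, $m=\lceil\sqrt M\rceil$, $\theta_k=8^{-k}/\log M$, and $E_k=\operatorname{span}(e_1,\dots,e_k)$, with $E_0=\{0\}$. We construct cutting times $N_j=t_{j0}\ge t_{j1}\ge\dots\ge t_{jp}$, and write $\|v\|_{jk}=\{v^\top V_j(t_{jk})v\}^{1/2}$. For $k=1,\dots,p$, proceed as follows.

1. Draw $m$ machine labels uniformly with replacement, independently of everything else. Let $Q_k(v)$ be the $(\lfloor\theta_km\rfloor+1)$th largest of the $m$ corresponding values $\|v\|_{j,k-1}$.
2. Choose $u_k$ to minimize $Q_k$ over $e_k+E_{k-1}$. Put $c_k=Q_k(u_k)$ and $s_k=3\cdot5^{k-1}c_k$.
3. For every $j$, let $t_{jk}$ be the largest $t\le t_{j,k-1}$ with $u_k^\top V_j(t)u_k\le s_k^2$.

The minimum in step 2 is attained because $Q_k$ is a minimum of finitely many seminorms. Ties are broken by a fixed measurable rule.

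Let $\tilde\beta$ be the weighted least squares estimate from the machines that were never drawn, with weights $\omega_i(t_{jp})$. Let $\tilde V$ be the sum of $V_j(t_{jp})$ over these machines, and set $\tilde\beta=0$ if $\tilde V$ is singular. We need one further condition.

**(A3)** For fixed $q>2$ and $\kappa<\infty$, $E(|\epsilon_{ji}|^q\mid\mathcal F_{j,i-1})\le\kappa\sigma^q$.

**Theorem 4.** *Fix $p$ and $\alpha$, assume (A1)–(A3), and let $M\to\infty$. The designs, error laws, $\beta_0$, $\sigma$ and $d$ may depend on $M$ in any way.*

1. *Let the $N_j$ be any finite local stopping times for which the $V_j$ are nonsingular. Then only $o_P(M)$ machines are drawn or cut, and*
$$\liminf_{M\to\infty} P\{(\tilde\beta-\beta_0)^\top\tilde V(\tilde\beta-\beta_0)\le a^2\sigma^2\}\ge1-\alpha .$$

2. *If $N_j$ is defined by (2) with $h=a^2\sigma^2/(Md^2)$, then*
$$\liminf_{M\to\infty} P(\|\tilde\beta-\beta_0\|\le d)\ge1-\alpha .$$

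(The proof is in Appendix E.) Since the sequence of models is arbitrary, the coverage is uniform over all adaptive designs. The level in part 2 is the one Wang and Chang (2018) use for convergent designs, and (5) shows that it cannot be lowered.

**Remark 2.** Part 2 needs only that all but $o_P(M)$ machines reach the level $\{1-o(1)\}h$. Local estimates of $\sigma^2$ may therefore enter the stopping rules, provided that their ratios to $\sigma^2$ at stopping are at least $1-o(1)$ on all but $o_P(M)$ machines.

## 4 Discussion and closing remarks

Under unrestricted adaptive selection, the number of independent machines determines what accuracy can be promised. Below $p$ machines, no stopping level suffices. From $p$ machines onward, fixed-size confidence sets and strongly consistent estimates exist. With more machines, the cost of adaptivity becomes a universal constant and then vanishes. Condition (A2) is essential, since machines that share their responses can act as a single adaptive experiment.

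Several questions remain. For $p\le M<4p$, Theorem 1 has the optimal order in $h$, but at a fixed confidence level it exceeds the benchmark (5) by a factor of order $p\log(ep)$. We do not know whether any such factor is necessary. Part 2 of Theorem 2 treats the law of the design as unknown, so consistency under one fixed, known rule might need fewer machines. Finally, we give no algorithm that runs in time polynomial in $p$, and the constants in Section 3 were chosen for short proofs rather than for practical use.

## Appendix

### A. Properties of a single machine

We replace $x_{ji}$ by $x_{ji}1\{i\le N_j\}$, which is still predictable. A fixed group of machines can then be treated as one machine: list its observations in round-robin order, with the joint filtration. By (A2), this sequence satisfies (A1). Its matrix $V$ and vector $S$ are the sums of those of its members, and disjoint groups are independent.

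The first lemma is a form of the martingale inequality of Chow (1960).

**Lemma 1.** *Let $(V,S)$ belong to one machine or group. For a nonrandom matrix $L$ and a bounded nonincreasing function $\varphi\ge0$,*
$$E\big[\varphi\{\operatorname{tr}(LVL^\top)\}\,\|LS\|^2\big]\le\sigma^2\int_0^\infty\varphi(s)\,ds .$$

**Proof.** Put $A_n=\sum_{i\le n}\|Lx_i\|^2$ and $U_n=\sum_{i\le n}Lx_i\epsilon_i$. Since $A_n$ is predictable,
$$\begin{aligned}E\{\varphi(A_n)\|U_n\|^2\mid\mathcal F_{n-1}\}&\le\varphi(A_n)\{\|U_{n-1}\|^2+\sigma^2(A_n-A_{n-1})\}\\&\le\varphi(A_{n-1})\|U_{n-1}\|^2+\sigma^2\int_{A_{n-1}}^{A_n}\varphi(s)\,ds .\end{aligned}$$
Take expectations and sum over $n$. The sequences $A_n$ and $U_n$ are eventually constant, so Fatou's lemma gives the result. ∎

The second lemma is a classical fact used in the lower bounds.

**Lemma 2.** *Let $\eta_1,\eta_2,\dots$ be independent $N(0,I)$ vectors with running means $\bar\eta_t$. Then $(\log n)^{-1}\sum_{t\le n}\bar\eta_t\bar\eta_t^\top\to I$ almost surely.*

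**Proof.** By polarization, it suffices to treat scalars. We have $E\bar\eta_t^2=1/t$ and $\operatorname{Cov}(\bar\eta_s^2,\bar\eta_t^2)=2/t^2$ for $s\le t$. Thus the sum has mean $\log n+O(1)$ and variance $O(\log n)$. Chebyshev's inequality and the Borel–Cantelli lemma give convergence along $n_k=\lceil\exp(k^2)\rceil$. Monotonicity of the sum extends it to all $n$. ∎

### B. Properties of the combined estimate

**Lemma 3.** *Suppose that $V_1,\dots,V_p\succeq HI$ with $H>0$. Then each $B_j$ is positive definite, and*
$$\sum_jB_jV_j=D\,I,\qquad\operatorname{tr}(B_jV_j)=D,\qquad\sum_jB_j\preceq\frac DH\,I .$$

**Proof.** Put $W=\sum_iz_iV_i$. Comparing the coefficients of $z_1\cdots z_p$ in $\operatorname{adj}(W)W=\det(W)I$ gives the first identity. Comparing those of $\prod_{i\ne j}z_i$ in $\partial\det(W)/\partial z_j=\operatorname{tr}\{\operatorname{adj}(W)V_j\}$ gives the second. Both hold for all symmetric arguments.

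Hence $D=D(V_1,\dots,V_p)$ is linear in each argument, and $v^\top B_jv$ is its value when $V_j$ is replaced by $vv^\top$. For arguments of rank one,
$$D(v_1v_1^\top,\dots,v_pv_p^\top)=\det(v_1,\dots,v_p)^2 .$$
By multilinearity, $D$ is nonnegative and monotone on positive semidefinite arguments, and it vanishes when two arguments both equal $vv^\top$. For a unit vector $v$, monotonicity gives $v^\top B_jv\ge(p-1)!\,H^{p-1}>0$.

For the last assertion, keep $\|v\|=1$ and write $V_i=V_i'+Hvv^\top$, where $V_i'\succeq0$. Let $D'$ and $B_j'$ be computed from the $V_i'$. In the multilinear expansions, all terms containing $vv^\top$ twice vanish. Therefore $v^\top B_jv=v^\top B_j'v$, and
$$D=D'+H\sum_jv^\top B_j'v\ge H\sum_jv^\top B_jv .\qquad∎$$

**Proof of Theorem 1.** After grouping, there are $p$ independent machines with $V_j\succeq HI$, where $H=\lfloor M/p\rfloor h$. Since $V_j\hat\beta_j=V_j\beta_0+S_j$, Lemma 3 gives (4).

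Put $b_j=H\lambda_{\max}(B_j)$. Then $0<b_j\le\operatorname{tr}(B_jV_j)=D$. With $\rho_j=\max\{1,D/(pb_j)\}$, Lemma 3 yields
$$\sum_j\rho_jB_j\preceq\sum_jB_j+\sum_j\frac{D}{pb_j}B_j\preceq\frac{2D}{H}I .$$
For each unit vector $v$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_jv^\top B_jS_j\Big)^2\le\Big(\sum_j\rho_jv^\top B_jv\Big)\sum_j\frac{S_j^\top B_jS_j}{\rho_j}.$$
Maximizing over $v$ and dividing by $D^2$, we obtain
$$\|\hat\beta-\beta_0\|^2\le\frac2H\sum_j\varphi_j\{\operatorname{tr}(B_jV_j)\}\,\|B_j^{1/2}S_j\|^2,\tag{A.1}$$
where
$$\varphi_j(s)=\min\Big\{\frac1{b_j},\frac1s,\frac{pb_j}{s^2}\Big\},\qquad\int_0^\infty\varphi_j(s)\,ds=2+\log p .$$

Condition on all machines other than $j$. This fixes $B_j$ and $\varphi_j$, and by (A2) it leaves the law of machine $j$ unchanged. Lemma 1 with $L=B_j^{1/2}$ bounds the expectation of the $j$th summand in (A.1) by $(2+\log p)\sigma^2$. This proves the risk bound, and Markov's inequality gives the coverage.

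The risk bounds at $h=2^k$ are summable over $k$. The squared errors are therefore summable almost surely, which proves part 2. ∎

### C. Proof of Theorem 2

**Proof of part 1.** We use the recursion of Robbins and Monro (1951), tuned to keep the covariate orthogonal to a posterior mean. Related single-machine designs appear in Lai and Wei (1982) and Lattimore (2023). Here machine $j\le p-1$ uses coordinate $j$ to conceal coordinate $p$.

*The rules.* Put $r=3d$, and let $k<n_1$ be integers chosen below. Machine $j$ first takes $\lceil h\rceil$ preliminary observations at each $e_i$ with $i\notin\{j,p\}$. Its later steps are indexed by $t=k+1,k+2,\dots$. Suppressing the machine index, it uses
$$x_t=e_j+z_te_p,\qquad z_{k+1}=0,\qquad z_{t+1}=z_t-\frac{y_t}{rt}.\tag{A.2}$$
If $|z_t|>1$ or $t>n_1$ before it has stopped, it *switches* to taking $\lceil h\rceil$ observations at each of $e_j$ and $e_p$. Thus $\|x\|^2\le2$, and $N_j(h)$ is bounded for all possible responses.

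We call the infinite record produced without switching or stopping the *ideal data*. They determine whether a switch occurs, and they determine the stopped data when none does. Let $P_0$ be the law under $\beta_0=0$.

*Switching is unlikely under $P_0$.* In the ideal data, $z_t$ is a martingale with variance at most $\sigma^2/(r^2k)$. Hence $P_0(\sup_t|z_t|>1)\le\sigma^2/(r^2k)$.

Set $z_t=0$ for $t\le k$, and let $\bar z_t$ be the running mean. Summation by parts gives $z_{t+1}-\bar z_t=-(rt)^{-1}\sum_{k<s\le t}\epsilon_s$. Up to a term $O(1/t)$, this is a multiple of a running mean of independent normal variables. By Lemma 2,
$$\sum_{t\le n}(z_t-\bar z_n)^2=\sum_{t<n}\frac t{t+1}(z_{t+1}-\bar z_t)^2\to\infty\quad\text{almost surely}.$$
The matrix $\sum_{t\le n}(1,z_t)^\top(1,z_t)$ has determinant equal to $n$ times this sum. On the event $\sup_t|z_t|\le1$, its trace is at most $2n$, so its smallest eigenvalue diverges. Removing the $k$ artificial terms lowers that eigenvalue by at most $k$. The preliminary observations supply the other coordinates. Consequently, for each $k$ we can choose $n_1$ so that
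$$P_0(\text{some machine switches})\le\frac{2M\sigma^2}{r^2k}.\tag{A.3}$$

*A mixture close to $P_0$.* Let $Q$ be the law obtained from the following prior: $\beta_{0p}=r$, the coordinates $\beta_{01},\dots,\beta_{0M}$ are independent $N(0,\sigma^2/k)$, and the other coordinates are zero.

On machine $j$, put $g_t=y_t-rz_t=\beta_{0j}+\epsilon_t$. Induction in (A.2) gives
$$-rz_{t+1}=(g_{k+1}+\dots+g_t)/t .$$
This is the posterior mean of $\beta_{0j}$ given $g_{k+1},\dots,g_t$, and the posterior variance is $\sigma^2/t$. Under $Q$, the responses in (A.2) are therefore independent $N(0,\sigma^2\{1+1/(t-1)\})$ variables, both within and across machines. Their Kullback–Leibler divergence from their law under $P_0$ is
$$\frac M2\sum_{s\ge k}\Big\{\frac1s-\log\Big(1+\frac1s\Big)\Big\}\le\frac M{2k}.$$

Given $\beta_0$, the preliminary observations are independent of these responses. By the chain rule and convexity, they add at most the prior mean of their divergence given $\beta_0$, which is at most $M^2\lceil h\rceil/(2k)$. By Pinsker's inequality, the total variation distance between the two laws of the ideal data tends to zero as $k\to\infty$.

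*Conclusion.* Suppose a set $R$ has the stated diameter and coverage. Then $P_0(0\in R)\ge1-\alpha$. The event that $0\in R$ and no machine switches is determined by the ideal data. So (A.3) and the total variation bound give $Q(0\in R)\ge1-\alpha-o(1)$, uniformly in $R$.

On the other hand, $\|\beta_0\|\ge3d$ under $Q$, so $R$ cannot contain both $0$ and $\beta_0$. Thus $Q(0\in R)\le\alpha$. Since $\alpha<1/2$, this is a contradiction for large $k$. ∎

**Proof of part 2.** By rescaling the responses, we may take $\sigma^2=2$.

*The models.* Let $\Pi$ be an orthogonal projection. Independently on each machine, draw an unobserved $\zeta\sim N(0,\Pi)$ and independent $\eta_t\sim N(0,I)$. Define
$$g_t=\zeta+\eta_t,\qquad x_t=\frac{g_1+\dots+g_{t-1}}t,\qquad y_t=e_1^\top(x_t-g_t),$$
and $\mathcal F_t=\sigma(g_1,\dots,g_t)$. Given $\mathcal F_{t-1}$, the law of $g_t$ is $N(\Pi x_t,I+\Pi/t)$. Hence the regression model holds with
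$$\beta_0=(I-\Pi)e_1,$$
and the errors are independent normal variables with variances in $[1,2]$. Conditions (A1) and (A2) hold.

Since $x_{t+1}=\{t/(t+1)\}(\zeta+\bar\eta_t)$, the covariates converge and $\lambda_{\max}(V_n)=O(n)$. Centring a sum of outer products decreases it, so
$$4V_{n+1}\succeq\sum_{t\le n}\bar\eta_t\bar\eta_t^\top-\frac1n\Big(\sum_{t\le n}\bar\eta_t\Big)\Big(\sum_{t\le n}\bar\eta_t\Big)^\top .$$
The last term is $O(\log\log n)$ by the law of the iterated logarithm. Lemma 2 gives $\lambda_{\min}(V_n)\ge\{1/4+o(1)\}\log n$. Thus each of these models has all the properties listed in the theorem.

*Equivalent laws.* Let $P$ be the model with $\Pi=I$, for which $\beta_0=0$. Let $Q$ be the mixture of the models with $\Pi=I-ww^\top$, where $w$ is uniform on the unit sphere and common to all machines. Under $Q$, $\beta_0=ww^\top e_1\ne0$ almost surely.

Let $Z$ be the $p\times M$ matrix whose columns are the vectors $\zeta$ of the machines. Its law is invariant under left multiplication by orthogonal matrices, under both $P$ and $Q$. So its conditional law given $Z^\top Z$ is the same in the two cases.

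The matrix $Z^\top Z$ is standard Wishart, with $p$ degrees of freedom under $P$ and $p-1$ under $Q$. Because $M\le p-1$, both laws have positive densities on the positive definite cone. The two laws of $Z$ are therefore equivalent. Given $Z$, the data have the same law under $P$ and $Q$, so the two laws of the data are also equivalent.

Suppose that $T_n$ is consistent in every model. Then $T_n\to0$ in $P$-probability, and by absolute continuity also in $Q$-probability. But consistency for each $w$, with dominated convergence, gives $T_n\to ww^\top e_1\ne0$ in $Q$-probability. This is a contradiction. ∎

### D. Properties of the tournament confidence set

**The benchmark (5).** Under the prior $N(0,\tau^2I)$, the posterior is normal with covariance $(Mh/\sigma^2+\tau^{-2})^{-1}I$. By the isodiametric inequality, a set of diameter at most $2d$ has no more volume than a ball of radius $d$. Its posterior probability is thus at most that of such a ball centred at the posterior mean. Hence
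$$1-\alpha\le P\{\chi_p^2\le d^2(Mh/\sigma^2+\tau^{-2})\}.$$
Letting $\tau\to\infty$ gives (5).

**Proof of Theorem 3.** Let $(V_k,S_k)$ belong to group $k$. Put $H=\lfloor M/K\rfloor h$ and $\delta=8\sigma^2/(Hd^2)$. We may assume $\delta\le1$, since otherwise the bound is trivial.

In group $k$, the residual sum of squares at $\beta_0+u$ is no larger than that at $\beta_0$ exactly when $u$ lies in
$$C_k=\{u:u^\top V_ku\le2u^\top S_k\}.$$
These sets are independent, compact and convex, and each contains $0$. Fix $u$ with $\|u\|\ge d$. Lemma 1, with $L=u^\top$ and $\varphi(s)=\max(s,H\|u\|^2)^{-2}$, gives
$$P(u\in C_k)\le4E\Big(\frac{u^\top S_k}{u^\top V_ku}\Big)^2\le\frac{8\sigma^2}{H\|u\|^2}\le\delta .\tag{A.4}$$

Take a $1$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le3^p$. Every $u$ satisfies $v^\top u\ge\|u\|/2$ for some $v\in\mathcal N$. Let $F_v=\{u:v^\top u=d\}$.

Suppose that $\beta_0\notin R$. Then some $u$ with $\|u\|>2d$ lies in $C_k$ for all $k$ in a set $J$ of size $\lceil K/2\rceil$. Shrinking $u$ towards $0$ shows that $F_v\cap\bigcap_{k\in J}C_k$ is nonempty for some $v\in\mathcal N$. Write $u(v,J)$ for the unique point of smallest norm in such an intersection.

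We claim that $u(v,J)=u(v,J')$ for some $J'\subset J$ with $|J'|=p-1$. This is the step familiar from proofs of the fractional Helly theorem (Matoušek, 2002, Chapter 8). The convex sets $F_v\cap C_k$ for $k\in J$, together with
$$\{u\in F_v:\|u\|<\|u(v,J)\|\},$$
have empty intersection. Since $F_v$ has dimension $p-1$, Helly's theorem gives at most $p$ of them with empty intersection. The displayed set must be among these. So at most $p-1$ of the $C_k$ already exclude every point of smaller norm. Enlarging their index set within $J$ proves the claim.

Now fix $v$ and $J'\subset J$. The existence and value of $u(v,J')$ depend only on the groups in $J'$, and its norm is at least $d$. Condition on these groups. By (A.4), this point belongs to all $C_k$ with $k\in J\setminus J'$ with probability at most
$$\delta^{\lceil K/2\rceil-p+1}\le\delta^{K/4}.$$
There are at most $3^K$ pairs $J'\subset J$. Therefore
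$$P(\beta_0\notin R)\le3^{p+K}\delta^{K/4}\le(3^5\delta)^{K/4},$$
which is the stated bound.

Finally, $\lfloor M/K\rfloor\ge M/(2K)$. For the stated choice of $K$, the bound is at most $e^{-K/4}\le\alpha$ whenever $Mh\ge3888\,eK\sigma^2/d^2$. ∎

### E. Proof of Theorem 4

We first show that cutting creates a small-ball property, in the sense of Mendelson (2015), whatever the original designs were. This makes the pooled design stable enough for the central limit theorem.

**Step 1: the drawn machines are representative.** Let $\pi$ be the uniform distribution on $\{1,\dots,M\}$. Given the data and the earlier draws, the labels at stage $k$ are an independent sample from $\pi$. The sets
$$\{j:\|v\|_{j,k-1}>c\},\qquad\{j:\|v\|_{j,k-1}\ge c\}\tag{A.5}$$
are determined by half-spaces in the space of symmetric matrices. As $v$ and $c$ vary, their Vapnik–Chervonenkis dimension is at most $p^2+1$.

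The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) bounds the probability of a uniform deviation larger than $\theta$ by $8(m+1)^{p^2+1}\exp(-m\theta^2/32)$. Let $G$ be the event that, at every stage, the sample proportions of all sets (A.5) are within $\theta_p/2$ of their $\pi$-probabilities. Then $P(G)\to1$. On $G$, the definitions of $u_k$ and $c_k$ give
$$\pi\{j:\|u_k\|_{j,k-1}>c_k\}\le2\theta_k,\tag{A.6}$$
$$\pi\{j:\|v\|_{j,k-1}\ge c_k\}\ge\theta_k/2\quad\text{for all }v\in e_k+E_{k-1}.\tag{A.7}$$

By (A.6), all but a proportion $2/(7\log M)$ of the machines satisfy $\|u_k\|_{j,k-1}\le c_k$ for every $k$. These machines are never cut. Since their $V_j$ are nonsingular, every $c_k$ is positive on $G$. At most $pm$ machines are drawn, which proves the first assertion of part 1.

**Step 2: a small-ball property.** When all $c_k>0$, let $\Gamma$ be the nonsingular matrix with columns $u_k/s_k$, and put $\nu(v)=\|\Gamma^{-1}v\|_1$. Since $\|u_l\|_{jk}\le s_l$ for $l\le k$, the triangle inequality gives
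$$\|v\|_{jk}\le\nu(v)\quad\text{for all }j\text{ and all }v\in E_k.\tag{A.8}$$
We prove by induction that, on $G$,
$$\pi\{j:\|v\|_{jk}\ge5^{-k}\nu(v)\}\ge\theta_k/2\quad\text{for all }v\in E_k.\tag{A.9}$$

The case $k=0$ is trivial. For the step from $k-1$ to $k$, put $\gamma=5^{-(k-1)}$, so that $s_k=3c_k/\gamma$. For $w\in E_{k-1}$, let
$$J(w)=\{j:\|w\|_{j,k-1}\ge\gamma\nu(w),\ \|u_k\|_{j,k-1}\le c_k\}.$$
The induction hypothesis and (A.6) give $\pi\{J(w)\}\ge\theta_{k-1}/2-2\theta_k=2\theta_k$. No machine in $J(w)$ is cut at stage $k$. This proves (A.9) for $v\in E_{k-1}$.

By homogeneity, it remains to treat $v=u_k+w$, for which $\nu(v)=3c_k/\gamma+\nu(w)$. There are two cases.

*Case 1: $\gamma\nu(w)\ge2c_k$.* Then $\nu(v)\le5\nu(w)/2$, and every $j\in J(w)$ satisfies
$$\|v\|_{jk}\ge\gamma\nu(w)-c_k\ge\gamma\nu(w)/2\ge\gamma\nu(v)/5 .$$

*Case 2: $\gamma\nu(w)<2c_k$.* Then $c_k\ge\gamma\nu(v)/5$. Consider a machine counted in (A.7). If it is not cut at stage $k$, then $\|v\|_{jk}\ge c_k$. If it is cut, then $\|u_k\|_{jk}=s_k$, and (A.8) gives
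$$\|v\|_{jk}\ge s_k-\nu(w)\ge c_k/\gamma\ge c_k .$$

In both cases (A.9) follows.

**Step 3: stability of the pooled design.** Let $\mathcal G$ be generated by the drawn labels and the records of the drawn machines. All $u_k$ and $c_k$ are $\mathcal G$-measurable. Given $\mathcal G$, the other machines are independent and retain their original laws. We work on the $\mathcal G$-measurable event that all $c_k>0$. From now on, sums over $j$ run over the machines that were not drawn.

Define
$$W_j=\Gamma^\top V_j(t_{jp})\Gamma,\qquad W=\sum_jW_j,\qquad\bar W=E(W\mid\mathcal G).$$
By (A.8), $\operatorname{tr}W_j\le p$, so $E(\|W-\bar W\|_F^2\mid\mathcal G)\le p^2M$ in the Frobenius norm. By (A.9), on $G$,
$$\lambda_{\min}(W)\ge25^{-p}(M\theta_p/2-pm).$$
It follows that, for a constant $b>0$ depending only on $p$,
$$P\{\lambda_{\min}(\bar W)\ge bM/\log M\}\to1,\qquad\bar W^{-1/2}W\bar W^{-1/2}\to I\ \text{ in probability}.\tag{A.10}$$

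**Step 4: normal approximation.** Given $\mathcal G$, the weight $\omega_{ji}=\omega_i(t_{jp})$ is determined by $x_{j1},\dots,x_{ji}$ and the event $\{N_j\ge i\}$. It is therefore predictable. Put
$$Z_j=\sigma^{-1}\sum_i\omega_{ji}\Gamma^\top x_{ji}\epsilon_{ji}.$$
Since $\omega_{ji}^2\le\omega_{ji}$, we have $\sum_i\|\omega_{ji}\Gamma^\top x_{ji}\|^2\le p$. Conditionally on $\mathcal G$, the $Z_j$ are thus independent, with mean zero and covariance at most $E(W_j\mid\mathcal G)$.

For real martingale differences $\xi_i$, Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that
$$E\Big|\sum_i\xi_i\Big|^q\le C_q\Big[E\Big\{\sum_iE(\xi_i^2\mid\mathcal F_{i-1})\Big\}^{q/2}+\sum_iE|\xi_i|^q\Big].$$
Applied to each coordinate, it shows with (A3) that $E(\|Z_j\|^q\mid\mathcal G)\le C'$, where $C'$ depends only on $p,q,\kappa$. On the $\mathcal G$-measurable event in (A.10),
$$\sum_jE(\|\bar W^{-1/2}Z_j\|^q\mid\mathcal G)\le C'M(bM/\log M)^{-q/2}\to0 .$$

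Let $Z=\bar W^{-1/2}\sum_jZ_j$, whose conditional covariance is at most $I$. Take any sequence of conditioning values in that event. By Lyapunov's theorem, every subsequence has a further subsequence along which $Z$ converges in law to $N(0,\Sigma)$ for some $\Sigma\preceq I$. The squared norm of such a limit is stochastically no larger than $\chi_p^2$. As the conditioning values were arbitrary,
$$\limsup_{M\to\infty}P(\|Z\|^2\ge x)\le P(\chi_p^2\ge x)\quad\text{for all }x>0 .\tag{A.11}$$
By (A.10),
$$\sigma^{-2}(\tilde\beta-\beta_0)^\top\tilde V(\tilde\beta-\beta_0)=\Big(\sum_jZ_j\Big)^\top W^{-1}\Big(\sum_jZ_j\Big)=\|Z\|^2\{1+o_P(1)\}.$$
Together with (A.11), this proves part 1.

For part 2, every machine that is neither drawn nor cut contributes at least $hI$ to $\tilde V$. Hence $\lambda_{\min}(\tilde V)\ge\{1-o_P(1)\}a^2\sigma^2/d^2$, and
$$\|\tilde\beta-\beta_0\|^2\le\{1+o_P(1)\}\,d^2\|Z\|^2/a^2 .$$
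Applying (A.11) completes the proof. ∎
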